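# Minimum Steiner Trees below Base Two for Many Terminals and Bounded Integer Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $\delta>0$ there is a $\theta>0$ such that a minimum Steiner tree for $k$ terminals, in a graph with at most $k^{1+\theta}$ nodes and integer edge costs at most $W$, can be computed deterministically in time $O^*((1+\delta)^kW)$. In particular, time $2^{o(k)}$ suffices when the graph has $k^{1+o(1)}$ nodes and the costs have $o(k)$ bits. On such instances this improves exponentially on the bounds $O^*((2+\delta)^k)$ of Fuchs et al. [8] and $O^*(2^kW)$ of Björklund et al. [3].

## 1. Introduction

Let $G=(V,E)$ be a connected graph with $n$ nodes and nonnegative edge costs $c$, and let $Y\subseteq V$ be a set of $k$ terminals. The Steiner tree problem asks for a cheapest subtree of $G$ that contains $Y$. For $X\subseteq V$ we write $T(X)$ for a minimum Steiner tree with terminal set $X$. Logarithms are binary, $H$ is the binary entropy function, and $O^*$ hides factors polynomial in the input length.

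Dreyfus and Wagner [6] solved the problem in time $O^*(3^k)$. Fuchs, Kern, Mölle, Richter, Rossmanith and Wang [8] lowered the base to any constant above $2$, and Vygen [15] obtained $2^kn^{O(\log k)}$. For integer costs at most $W$, time $O^*(2^kW)$ suffices [3], [13].

The recent subexponential algorithms for satisfiability [2], [14] have led to progress in terms of $n$. Hajiaghayi and Mittal [10] solve the problem in time $2^{o(n)}$ for costs of $n^{1-\Omega(1)}$ bits. The underlying counting algorithms save a factor of about $\sqrt{\log n}$ in the exponent. A saving of this kind beats $2^k$ only if $n/k$ is at most polylogarithmic. We know of no earlier algorithm with a base below $2$ for $n=k^{1+\theta}$ with fixed $\theta>0$, even for unit costs.

It helps to recall where the base $2$ comes from in [8]. That algorithm promotes a constant number of nodes to terminals, so that an optimal tree falls into components with at most $\varepsilon k+1$ terminals each. It then builds the tree for a terminal set $X$ as the cheapest union
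$$T(X_1)\cup T(X_2),\qquad X=X_1\cup X_2,\quad |X_1\cap X_2|=1,\quad |X_2|\le\varepsilon k+1 .$$
As $\varepsilon$ decreases, each step becomes cheaper, but the table keeps an entry for every subset of $Y$.

We replace this table by much smaller ones. For $n\le k^{1+\theta}$, with $\theta$ a sufficiently small constant, and integer costs in $\{0,\dots,W\}$, where $W\ge1$, our algorithm is deterministic and runs in time
$$O^*\!\left(2^{O(\sqrt\theta\,\log^{5/2}(1/\theta))\,k}\;W\right).$$
Thus the base tends to $1$ as $\theta\to0$.

This does not supersede [8] on all inputs, since that algorithm accepts every graph and arbitrary real costs. Moreover, the $\theta$ for which our analysis gives a base below $2$ is very small. A base below $2$ without any restriction on $n$ would settle an open problem about Set Cover (Remark 3).

The algorithm cuts an optimal tree into components of logarithmic size and represents possible components in an exterior algebra. It then narrows them down to short lists and counts the solutions within each list by interpolation. The last two steps follow the plan of Chen, Mao and Zhang [5], who solve unweighted Set Cover with sets of sublogarithmic size in subexponential time, using the interpolation method of [14]. For related results see [11] and, with weights, [9]; these require sets of size $o(\sqrt{\log k})$ on a universe of size $k$.

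Our contribution is to encode the additional terminals and the connectivity of the tree with only $O(k)$ generators, and to carry out both steps for this encoding, with costs. We give full proofs, so the result does not depend on the correctness of these recent preprints.

## 2. Lowering the Base

Fix a small rational $\theta>0$. Throughout, $n\le k^{1+\theta}$ and all costs lie in $\{0,\dots,W\}$. We assume that $k$ is large in terms of $\theta$; smaller instances go to the Dreyfus–Wagner algorithm. Terms $o(\cdot)$ refer to fixed $\theta$. Put $s=\lceil\theta\log k\rceil$ and fix a terminal $y_0$.

Call a map $\pi:\{1,\dots,p\}\to\{0,\dots,p\}$ *acyclic* if iterating it leads from every $j$ to $0$. Our first lemma is a variant of the splitting lemma of [8]. Pieces of logarithmic size also appear in [12].

**Lemma 1.** *Let $T$ be a tree containing $Y$. For some $p\le k/s$ there are edge-disjoint subtrees $T_0,\dots,T_p$ (possibly single nodes), nodes $v_i\in V(T_i)$ with $v_0=y_0$, a partition of $Y$ into possibly empty sets $Y_i\subseteq V(T_i)$, and an acyclic map $\pi$ such that*
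$$|Y_i|\le4s,\qquad|\pi^{-1}(i)|\le4,\qquad v_j\in V(T_{\pi(j)})\qquad(0\le i\le p,\ 1\le j\le p).$$

*Proof.* Root $T$ at $y_0$ and put a token of weight $1$ on every terminal. As long as the total weight exceeds $4s$, perform the following step, for $i=1,2,\dots$.

Let $v_i$ be a deepest node whose subtree carries weight at least $2s$. Each token on $v_i$ weighs at most $s$. Each branch below $v_i$, consisting of an edge to a child and that child's subtree, weighs less than $2s$. Collect such tokens and branches one at a time until their weight reaches $2s$. It is then less than $4s$. Let $T_i$ consist of $v_i$ and the collected branches. Delete what was collected, keeping the node $v_i$, and put on $v_i$ a new token of weight $s$ labelled $i$.

Every step lowers the total weight by at least $s$, so there are $p\le k/s$ steps. The remaining tree is $T_0$, and it collects the remaining tokens. Let $Y_i$ be the set of terminals whose original tokens went to $T_i$, and let $\pi(j)=i$ if token $j$ went to $T_i$. Each $T_i$ collects weight at most $4s$, which gives both size bounds. Finally, $\pi(j)>j$ or $\pi(j)=0$, so $\pi$ is acyclic. ∎

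The nodes $v_1,\dots,v_p$ are our additional terminals. We guess only their rough location. Divide $V$ into at most $\lceil k^{1-\theta}\rceil$ numbered blocks of at most $4^s$ nodes each, which is possible because $4^s\ge k^{2\theta}$. Within each block, give the nodes distinct *names* in $\{0,1\}^{2s}$.

A *frame* is a sequence $V_1,\dots,V_p$ of blocks in nondecreasing order, with $p\le k/s$. We set $V_0=\{y_0\}$. A frame is determined by the multiplicities of the blocks, so there are at most $(k+1)^{\lceil k^{1-\theta}\rceil}=2^{o(k)}$ frames.

Fix a frame. A *candidate* $C$ consists of

- a slot $i\in\{0,\dots,p\}$,
- a set $X\subseteq Y$ with $|X|\le4s$,
- a set $J\subseteq\{1,\dots,p\}\setminus\{i\}$ with $|J|\le4$, and
- a node $v_j\in V_j$ for each $j\in J\cup\{i\}$.

Let $T(C)$ be a minimum Steiner tree for $X$ together with these nodes, and let $c(C)\le nW$ be its cost. There are $2^{O(\log^2k)}$ candidates, and each $T(C)$ is found in polynomial time by the Dreyfus–Wagner algorithm.

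A set $P$ of candidates has cost $c(P)=\sum_{C\in P}c(C)$. It is an *assembly* if the following hold.

- **(A1)** $P$ has exactly one candidate for each slot.
- **(A2)** The sets $X$ partition $Y$, and the sets $J$ partition $\{1,\dots,p\}$. We write $\pi(j)$ for the slot whose set $J$ contains $j$.
- **(A3)** For each $j\ge1$, the candidates in slots $j$ and $\pi(j)$ choose the same node $v_j$.
- **(A4)** The map $\pi$ is acyclic.

We express these conditions in the exterior algebra over $\mathbb Z$ with generators $e_1,\dots,e_N$, subject to $e_ue_v=-e_ve_u$ and $e_u^2=0$. A *vector* is a linear combination of generators. Products of an even number of vectors commute with everything. Let $\operatorname{top}(f)$ denote the coefficient of $e_1\cdots e_N$ in $f$.

Reserve two consecutive generators for each terminal $y$, each slot $i$, and each pair $(j,r)$ with $1\le j\le p$ and $1\le r\le2s$. Call their products $x_y$, $x_i$ and $x_{j,r}$, respectively. For each $j\ge1$ reserve two more consecutive generators $\bar\psi_j,\psi_j$, and put $\psi_0=0$. Then
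$$2k\le N=2\bigl(k+(p+1)+2sp+p\bigr)\le12k .$$
Writing $v[r]$ for the $r$th bit of the name of $v$, we associate with a candidate the form
$$\omega_C=x_i\;\prod_{y\in X}x_y\prod_{r:\,v_i[r]=1}x_{i,r}\;\prod_{j\in J}\Bigl(\bar\psi_j(\psi_j-\psi_i)\prod_{r:\,v_j[r]=0}x_{j,r}\Bigr).\tag{1}$$
The factors $x_{i,r}$ are omitted if $i=0$.

The generators that appear in (1) make up the *scope* of $C$. The scope has at most $28s+11\le w:=40s$ elements, and $\omega_C$ is a product of a positive even number of vectors, at most $w$. The factor $x_i$ ensures $\omega_C^2=0$. Put $\omega_P=\prod_{C\in P}\omega_C$. The use of $\bar\psi$ and $\psi$ is the standard exterior form of the matrix-tree theorem; see, e.g., [4].

**Lemma 2.** *If $P$ is an assembly, then $\operatorname{top}(\omega_P)=1$. Otherwise $\operatorname{top}(\omega_P)=0$.*

*Proof.* The top coefficient vanishes unless each $x_i$, $x_y$, $\bar\psi_j$ and $x_{j,r}$ occurs exactly once. For the first three kinds, this says (A1) and (A2). Given these, $x_{j,r}$ occurs exactly once if and only if the candidates in slots $j$ and $\pi(j)$ agree on the bit $v_j[r]$. Both choose $v_j$ from the same block, so agreement on all bits is (A3).

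Suppose (A1)–(A3) hold. Apart from the product of all the $x$'s, what remains is
$$\prod_{j=1}^p\bar\psi_j(\psi_j-\psi_{\pi(j)})=\det(I-A)\prod_{j=1}^p\bar\psi_j\psi_j ,$$
where the $p\times p$ matrix $A$ has a $1$ in position $(j,\pi(j))$ whenever $\pi(j)\ne0$, and zeros elsewhere. If $\pi$ is acyclic, then $A$ is nilpotent and the determinant is $1$. Otherwise the rows of $I-A$ along a cycle of $\pi$ sum to zero. ∎

Next we reduce the number of candidates. The argument combines representative families [7] with the sparsification idea of [5], [11]. A similar combination has been used for tours; see [16, Section 3.3]. Put
$$\ell=\lfloor\theta N/w\rfloor,\qquad\Gamma=(3/\theta)^w,\qquad\beta=41\,\theta\,\lceil\log(3/\theta)\rceil .$$
For small $\theta$ and large $k$ we have $w\le41\theta\log N\le\log N$. Hence $\ell\Gamma\le N^{1+\beta}$. Also, since $\ell w\ge\theta N-w$,
$$\sum_{d\le\ell w}\binom Nd\le\Bigl(\frac{\mathrm eN}{\ell w}\Bigr)^{\ell w}\le\Gamma^\ell\le(3/\theta)^{\theta N}.\tag{2}$$

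**Lemma 3.** *In time $\Gamma^{3\ell}2^{o(k)}$ one can compute at most $\ell\,\Gamma^\ell$ lists, each of at most $N^{1+\beta}$ candidates, with the following property: if the frame has an assembly, then some list contains a cheapest one.*

*Proof.* Number the candidates. Order sets $P$ of candidates by $c(P)$, breaking ties by $\sum_{C\in P}2^{\operatorname{number}(C)}$. This total order is preserved when the same disjoint set is added to both sides of a comparison.

Work modulo $2$. Let $\mathcal B_j$ consist of the $j$-element sets $P$ for which $\omega_P$ is not in the span of the forms of earlier $j$-element sets. These forms are linearly independent and have degree at most $jw$. By (2), $|\mathcal B_j|\le\Gamma^\ell$ for $j\le\ell$.

Suppose that $A\subseteq P$ and $A\notin\mathcal B_{|A|}$. Write $\omega_A$ as a sum of forms $\omega_{A'}$ of earlier sets of the same size, and multiply by $\omega_{P\setminus A}$. Terms in which $A'$ meets $P\setminus A$ vanish. So $\omega_P$ is a sum of forms of earlier sets of size $|P|$. This has two consequences.

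First, every subset $A$ of a member of $\mathcal B_j$ lies in $\mathcal B_{|A|}$. We can therefore compute $\mathcal B_j$ by scanning the one-element extensions of members of $\mathcal B_{j-1}$ in order, keeping those whose forms are independent of the forms already kept. Starting from $\mathcal B_0=\{\emptyset\}$, Gaussian elimination yields $\mathcal B_0,\dots,\mathcal B_\ell$ within the stated time.

Second, let $P^*$ be the earliest assembly. Every subset $A$ of $P^*$ lies in $\mathcal B_{|A|}$, since otherwise Lemma 2 would give an earlier assembly. Note that $|P^*|\ge N/w\ge\ell$.

Let $d(A)$ be the number of members of $\mathcal B_\ell$ that contain $A$. For each $A\in\mathcal B_0\cup\dots\cup\mathcal B_{\ell-1}$ with $d(A)>0$, output
$$\mathcal L(A)=\{C:\ d(A\cup\{C\})\ge d(A)/\Gamma\}.$$
This list contains $A$. It has at most $\ell\Gamma$ elements, because $\sum_Cd(A\cup\{C\})=\ell\,d(A)$.

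To see that some list contains $P^*$, start with $A=\emptyset$ and add an element of $P^*\setminus\mathcal L(A)$ to $A$ as long as one exists. Initially $d(A)\le\Gamma^\ell$, and each step divides $d(A)$ by more than $\Gamma$. But $d(A)\ge1$ for every $A\subseteq P^*$ with $|A|\le\ell$. The process thus stops after fewer than $\ell$ steps, with $P^*\subseteq\mathcal L(A)$. ∎

For a list $\mathcal L$, consider the polynomial
$$Z_{\mathcal L}(\zeta)=\operatorname{top}\prod_{C\in\mathcal L}\bigl(1+\zeta^{c(C)}\omega_C\bigr).\tag{3}$$
By Lemma 2, its coefficient of $\zeta^a$ counts the assemblies of cost $a$ within $\mathcal L$. Proposition 1 in Section 3 shows how to compute (3) modulo a prime. We can now state the algorithm.

**Algorithm ALC ("Assemble Logarithmic Components")**

For each frame do:

1. Compute all candidates $C$ and their trees $T(C)$.
2. Compute the lists of Lemma 3.
3. For each list $\mathcal L$, compute $Z_{\mathcal L}$ modulo each of the first $N^2$ primes above $N$. Let $a(\mathcal L)$ be the least exponent that occurs in any of the results, or $\infty$ if all are zero.

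Take a frame and a list minimizing $a(\mathcal L)$. Go through the candidates of this list, deleting each one whose deletion leaves $a(\mathcal L)$ unchanged. Return a spanning tree of the union of the trees $T(C)$ of the remaining candidates.

**Theorem 1.** *For $n\le k^{1+\theta}$ and nonnegative integer costs, Algorithm ALC returns a minimum Steiner tree for $Y$.*

*Proof.* An assembly has at most $N/2$ members, so every coefficient of $Z_{\mathcal L}$ is at most $(|\mathcal L|+1)^{N/2}<2^{N^2}$. A nonzero coefficient cannot be divisible by $N^2$ distinct primes. Hence $a(\mathcal L)$ is the least cost of an assembly within $\mathcal L$.

Apply Lemma 1 to a minimum Steiner tree $T$, and renumber $1,\dots,p$ so that the blocks containing $v_1,\dots,v_p$ form a frame. The candidates $C_i$ with slot $i$, terminal set $Y_i$, set $J=\pi^{-1}(i)$ and the given nodes form an assembly. We have $c(C_i)\le c(T_i)$, and the $T_i$ are edge-disjoint, so this assembly costs at most $c(T)$. By Lemma 3, the chosen list satisfies $a(\mathcal L)\le c(T)$.

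After the deletions, the list still contains an assembly $P$ of that cost. It contains nothing else, because a candidate outside $P$ would have been deleted when it was tested. By (A3), the trees in slots $j$ and $\pi(j)$ share a node. By (A4) the union of all the trees is connected, and by (A2) it contains $Y$. A spanning tree of this union costs at most $c(P)\le c(T)$. ∎

**Theorem 2.** *There are absolute constants $\theta_0,\kappa>0$ such that, for each fixed rational $0<\theta\le\theta_0$, Algorithm ALC runs in time*
$$O^*\!\left(2^{\kappa\sqrt\theta\,\log^{5/2}(1/\theta)\,k}\;W\right)$$
*on instances with $n\le k^{1+\theta}$ and costs in $\{0,\dots,W\}$. Consequently:*

*(i) For each fixed $0<\delta\le1$, time $O^*((1+\delta)^kW)$ is attained for some $\theta=\Omega(\delta^2/\log^5(2/\delta))$.*

*(ii) Instances with $n=k^{1+o(1)}$ and $\log W=o(k)$ can be solved in time $2^{o(k)}$.*

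*Proof.* Put $h=\lceil\log(1/\theta)\rceil$. Then $4h\sqrt\beta=O(\sqrt\theta\log^{3/2}(1/\theta))$, which is at most $1/2$ if $\theta_0$ is small. Proposition 1 applies to each list, with $W'=nW$.

There are $2^{o(k)}$ frames and at most $\ell\Gamma^\ell$ lists per frame. Each list requires polynomially many evaluations of (3), including those for the final deletions. By (2) and Lemma 3, the total time is $O^*(2^{\eta N}W)$, where
$$\eta=3\theta\log(3/\theta)+2^{-h}+H(4h\sqrt\beta)+o(1).$$
Since $H(x)\le x\log(\mathrm e/x)$, we have $\eta=O(\sqrt\theta\log^{5/2}(1/\theta))$ for large $k$. Together with $N\le12k$, this proves the bound.

For (i), let $\theta$ be a small constant times $\delta^2/\log^5(2/\delta)$, rounded down to a power of two. The exponent is then at most $\delta k\le k\log(1+\delta)$.

For (ii), interleave the runs of the algorithm for all $\theta=2^{-i}\le\theta_0$ with $i\le k$ and $n\le k^{1+\theta}$, and stop when the first run ends. The requirements that $k$ be large are explicit inequalities, so each run can test them and is correct. Every fixed value of $\theta$ eventually takes part, and $\sqrt\theta\log^{5/2}(1/\theta)\to0$ as $\theta\to0$. ∎

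**Remark 1.** For the same graphs with arbitrary nonnegative real costs, Theorem 2(i) gives a $(1+\varepsilon)$-approximation in time $O^*((1+\delta)^k/\varepsilon)$ for $0<\varepsilon\le1$. Let $\rho$ be the largest distance from $y_0$ to a terminal; the case $\rho=0$ is trivial. The optimum lies between $\rho$ and $k\rho$. Delete the edges costing more than $k\rho$, keep the component containing $Y$, and round the costs up to multiples of $\varepsilon\rho/n$. After scaling, $W=O(kn/\varepsilon)$, and the rounding adds at most $\varepsilon\rho$ to any tree. For small $\theta$, a relative error of $2^{-k/2}$ thus takes time $O^*(1.5^k)$.

**Remark 2.** Both theorems hold, under the same restrictions, for directed Steiner trees rooted at $y_0$. Lemma 1 splits an arborescence into arborescences rooted at the nodes $v_i$. So we let $T(C)$ be a cheapest arborescence rooted at $v_i$ that reaches the other nodes of $C$, and discard $C$ if there is none. Conditions (A2)–(A4) then make every terminal reachable from $y_0$.

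**Remark 3.** Take the incidence graph of a Set Cover instance with $k$ elements and add a root adjacent to all sets. Let the root and the elements be terminals, and give all edges unit cost. A minimum Steiner tree costs $k$ plus the size of a minimum cover. A base below $2$ for all graphs would therefore refute the logarithmic-width Set Cover conjecture of [12], which is left open in [5].

## 3. Speeding Up the Subset Recursion

Multiplying out (3) one factor at a time is a dynamic program over all $2^N$ sets of generators. Suppose instead that generators and factors were divided into groups, and that each factor used only generators of its own group. We could then treat one group at a time. Following the interpolation method of [14], as outlined in [5, Section 2.3], we deform the instance so that this almost holds at several values of a parameter.

Throughout this section, $\beta>0$ and an integer $h\ge1$ are fixed, $N$ is large, and $\lambda=\log N$. We compute in a prime field $\mathbb F$ with $N<|\mathbb F|\le N^{O(1)}$. We are given a list $\mathcal L$ of at most $N^{1+\beta}$ forms $\omega_C$. Each is a product of a positive even number of vectors, at most $\lambda$, and these vectors together involve a scope of at most $\lambda$ generators.

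Let $D=Qh$ be the largest multiple of $h$ not exceeding $\lambda/2$, and put
$$K=2^D\le\sqrt N,\qquad R=\lceil3\sqrt\beta\,D\rceil .$$
The elements of $\{0,1\}^D$ are called *words*. Two words are *close* if their Hamming distance is at most $R$. For large $N$ we have $\tfrac32D\ge\ln N$, and therefore
$$\exp\bigl(-R^2/(2D)\bigr)\le\exp\bigl(-\tfrac92\beta D\bigr)\le N^{-3\beta}.\tag{4}$$

The first lemma rests on interpolating parity on the middle levels of the cube, a device also used in [1].

**Lemma 4.** *For a word $z$, let $\Pi_z$ be the $K\times K$ matrix with $\Pi_z(\sigma,\tau)=1$ if $\tau=\sigma\oplus z$, and $0$ otherwise. In polynomial time one can write $\Pi_z=\Sigma_z+\Lambda_z$, where $\Sigma_z(\sigma,\tau)=0$ unless $\sigma$ and $\tau$ are close, and $\operatorname{rank}\Lambda_z\le2KN^{-3\beta}$.*

*Proof.* For $z=0$ take $\Sigma_z=I$. Otherwise identify words with subsets of $\{1,\dots,D\}$. Let $\Phi_i$ be the permutation matrix that flips bit $i$, and put $U=\sum_{i\in z}(I-\Phi_i)/2$.

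The $K$ characters $\sigma\mapsto(-1)^{|\chi\cap\sigma|}$ form a basis of $\mathbb F^K$. The character indexed by $\chi$ is an eigenvector of $U$ with eigenvalue $j=|\chi\cap z|$, and of $\Pi_z$ with eigenvalue $(-1)^j$.

At most $R+1$ integers $j\in[0,|z|]$ satisfy $\bigl|j-|z|/2\bigr|\le R/2$, and they are distinct in $\mathbb F$. Choose a polynomial $f$ of degree at most $R$ with $f(j)=(-1)^j$ on these integers, and set $\Sigma_z=f(U)$. The matrix $U$ has nonzero entries only at distance at most $1$, so $\Sigma_z$ has them only at distance at most $R$.

The matrix $\Lambda_z=\Pi_z-\Sigma_z$ annihilates every character whose $j$ lies in the chosen range. By Hoeffding's inequality, the fraction of other characters is at most $2\exp(-R^2/(2|z|))$. Now use $|z|\le D$ and (4). ∎

**Lemma 5.** *In polynomial time one can assign a word $\tau(u)$ to each generator $e_u$ and a word $\sigma(C)$ to each $C\in\mathcal L$, and compute a subspace $M\subseteq\mathbb F^N$, such that:*

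*(i) each word is assigned to at most $\lceil N/K\rceil$ generators;*

*(ii) $\dim M\le9\lambda N^{1-\beta}$;*

*(iii) for each $C$ and each $e_u$ in its scope, one obtains a representation*
$$e_u=m_{C,u}+\sum_v\alpha_{C,u,v}\,e_v,\qquad m_{C,u}\in M,\tag{5}$$
*in which $\alpha_{C,u,v}=0$ unless $\tau(v)$ is close to $\sigma(C)$.*

*Proof.* Distribute the generators evenly over the words, which gives (i). Put $\Delta=N^{2\beta}$, and call a generator *heavy* if it lies in more than $\Delta$ scopes. There are at most $\lambda N^{1-\beta}$ heavy generators. We put them into $M$, which settles (5) for them.

An *incidence* is a pair $(C,u)$ such that $e_u$ lies in the scope of $C$ and is not heavy. Once $\sigma(C)$ is chosen, we place this incidence in the *cell* $(\sigma(C),\tau(u))$. Call a cell *full* if it holds at least $3\lambda\Delta N/K^2$ incidences.

For a fixed word $\tau$ there are at most $2\Delta N/K$ incidences with $\tau(u)=\tau$. So at most $2K/(3\lambda)$ of the cells $(\,\cdot\,,\tau)$ are ever full. Choose the words $\sigma(C)$ one after another, never adding to a full cell. The scope of $C$ excludes at most $2K/3$ words, so this is always possible. In the end, every cell holds at most
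$$3\lambda\Delta N/K^2+\lambda\le4\lambda\Delta N/K^2$$
incidences. Number the incidences within each cell.

Fix a word $z$ and a positive integer $i\le4\lambda\Delta N/K^2$. For each word $\tau$, let $g_\tau=e_u$ if the cell $(\tau\oplus z,\tau)$ has an $i$th incidence $(C,u)$, and let $g_\tau=0$ otherwise. Thus $g_\tau$ is zero or a generator with word $\tau$. For each such incidence $(C,u)$, with $\sigma=\sigma(C)$, Lemma 4 gives
$$e_u=g_{\sigma\oplus z}=\sum_\tau\Lambda_z(\sigma,\tau)\,g_\tau+\sum_\tau\Sigma_z(\sigma,\tau)\,g_\tau .$$
The second sum involves only generators whose words are close to $\sigma$. As $\sigma$ varies, the first sums span a space of dimension at most $\operatorname{rank}\Lambda_z$, which we add to $M$.

Every incidence belongs to one pair $(z,i)$, so (iii) holds. The spaces added for all pairs have total dimension at most
$$K\cdot\frac{4\lambda\Delta N}{K^2}\cdot2KN^{-3\beta}=8\lambda N^{1-\beta}.$$
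Together with the heavy generators, this proves (ii). ∎

**Proposition 1.** *Under the assumptions of this section, suppose that $4h\sqrt\beta\le1/2$ and that all costs $c(C)$ lie in $\{0,\dots,W'\}$, where $W'\ge1$. Then the polynomial (3) can be computed over $\mathbb F$ in time*
$$O^*\!\left(2^{(2^{-h}+H(4h\sqrt\beta)+o(1))N}\;W'\right).$$

*Proof.* Cut each word $\sigma$ into $Q$ segments $\sigma_1,\dots,\sigma_Q$ of $h$ bits. With a new variable $t$, deform (5) into
$$e_{C,u}(t)=m_{C,u}+\sum_v\alpha_{C,u,v}\Bigl(\prod_{j:\ \sigma_j(C)\ne\tau_j(v)}(1-t/j)\Bigr)e_v .\tag{6}$$
Close words differ in at most $R$ segments, so (6) has degree at most $R$ in $t$. Also $e_{C,u}(0)=e_u$.

Obtain $\omega_C(t)$ from $\omega_C$ by substituting $e_{C,u}(t)$ for each $e_u$. It is still a product of an even number of vectors, so the factors of
$$Z(t,\zeta)=\operatorname{top}\prod_{C\in\mathcal L}\bigl(1+\zeta^{c(C)}\omega_C(t)\bigr)$$
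commute. We want $Z(0,\zeta)=Z_{\mathcal L}(\zeta)$.

Every contribution to the top coefficient is a product of exactly $N$ vectors. Hence $Z$ has degree at most $NR$ in $t$. Put $q=\lfloor NR/Q\rfloor$, so that $q\le4h\sqrt\beta\,N$ for large $N$. Since $Q(q+1)>NR$, the Chinese remainder theorem recovers $Z$ from its residues modulo $(t-j)^{q+1}$ for $j=1,\dots,Q$, separately for each power of $\zeta$. It remains to compute one such residue. Fix $j$ and write $t=j+\varepsilon$.

*Grouping.* Divide the generators into $2^h$ groups according to $\tau_j(u)$, and the factors according to $\sigma_j(C)$. Number the groups $1,\dots,2^h$, and let $F_g$ be the span of the generators in group $g$. By Lemma 5(i), $\dim F_g\le2^{-h}N+\sqrt N$. By (6), if $C$ is in group $g$, then
$$e_{C,u}(j)\in M+F_g .$$

Let $M_g$ be the image of $M$ under the coordinate projection onto $F_g$. Then $M\subseteq\bigoplus_gM_g$. Choose a basis of each $M_g$, and let $B_0$ be the union of these bases. Let $B_g$ be a set of further vectors that extends the basis of $M_g$ to a basis of $F_g$. The union $B=B_0\cup B_1\cup\dots\cup B_{2^h}$ is a basis of $\mathbb F^N$, and
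$$|B_0|\le2^h\dim M=o(N).$$
Order $B$, and for $S\subseteq B$ let $b_S$ be the ordered product of the vectors in $S$. Then $Z$ is the coefficient of $b_B$ in our product, multiplied by the determinant of the basis.

Expand each factor $1+\zeta^{c(C)}\omega_C(j+\varepsilon)$ in the monomials $b_S$. This takes time $N^{O(\lambda)}=2^{o(N)}$. For a factor in group $g$, call the basis vectors outside $B_0\cup B_g$ *misplaced*. The coordinates of $e_{C,u}(j+\varepsilon)$ at these vectors are divisible by $\varepsilon$. Hence the coefficient of $b_S$ in this factor is divisible by $\varepsilon^{|S\setminus(B_0\cup B_g)|}$.

*The recursion.* Multiply the factors one at a time, group after group, working modulo $\varepsilon^{q+1}$. Write
$$B_{<g}=B_1\cup\dots\cup B_{g-1},\qquad B_{>g}=B_{g+1}\cup\dots\cup B_{2^h}.$$
After multiplying by a factor of group $g$, keep the coefficient of $b_S$ only if
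$$|B_{<g}\setminus S|+|B_{>g}\cap S|\le q.\tag{7}$$

To justify this, expand the full product as a sum over choices of one monomial from each factor. Suppose a choice contributes to the coefficient of $b_B$ modulo $\varepsilon^{q+1}$. Then it uses each basis vector exactly once, and at most $q$ of them are misplaced. Let $S$ be the set of vectors it has used up to some factor of group $g$. Each vector of $B_{>g}\cap S$ was taken by a factor of an earlier group than its own. Each vector of $B_{<g}\setminus S$ will be taken by a factor of a later group than its own. All of them are misplaced, so (7) holds. The pruning therefore discards only choices that contribute zero.

*Running time.* The number of sets satisfying (7) is at most
$$2^{|B_0|+|B_g|}\sum_{i\le q}\binom Ni\le2^{(2^{-h}+H(4h\sqrt\beta)+o(1))N}.$$
Each table entry has degree at most $q$ in $\varepsilon$. It has degree at most $NW'$ in $\zeta$, since a nonzero product involves at most $N/2$ forms. Processing one factor takes $2^{o(N)}$ updates per entry. An update multiplies an entry by a power of $\zeta$ and a polynomial in $\varepsilon$, and adds the result to an entry of the next table. This takes time $O^*(W')$. The numbers of factors and of points $j$ are polynomial in $N$, and the bound follows. ∎

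**Historical Note.** The base $3$ of Dreyfus and Wagner [6] stood for more than thirty years, until [8] brought it arbitrarily close to $2$. The Set Cover Conjecture was afterwards taken as evidence that $2$ is optimal. The preprints [2] and [14] of October 2026 announced subexponential algorithms for 3-SAT, and in December 2026 they were used to refute that conjecture for sets of bounded size [5], [11]. Two questions are left open here: whether Theorem 2 extends to all graphs of polynomial size, and whether its factor $W$ can be removed.
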